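# Can One Select a Model So That the Distribution of the Post-Model-Selection Estimator Can Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leeb and Pötscher (2008) proved that, after model selection by testing or by AIC, the unconditional distribution function of the resulting estimator cannot be estimated locally uniformly consistently at any argument. We ask what happens if the statistician is free to design the selection procedure. For a real linear function of the coefficients in a Gaussian regression, no procedure whose effect persists asymptotically makes the distribution function estimable at two arguments. One prescribed argument, however, can be made estimable. This is possible precisely when the correct submodels supply two distinct non-degenerate restricted estimators. In particular, for known error variance there are exactly median-unbiased post-model-selection estimators, and there are procedures after which the naive one-sided confidence bound is exact. Finally, an estimable argument is compatible with arbitrarily strict goodness-of-fit requirements if and only if a self-similar set determined by the design has Hausdorff dimension at least one. For nested models this means that the variances of the distinct restricted estimators add up to at least the variance of the unrestricted estimator.

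*AMS Mathematics Subject Classification:* 62F10, 62F12, 62J05, 62C05, 28A80.

## 1 Introduction and Overview

When a regression model is chosen from the data and then fitted to the same data, the resulting post-model-selection estimator has a distribution that depends on the unknown parameters in an intricate way; see Sen (1979), Pötscher (1991), and Leeb and Pötscher (2003). It is natural to try to estimate this distribution. Leeb and Pötscher (2008) showed that the attempt typically fails for 'general-to-specific' testing and for a class of procedures containing AIC. No estimator of the unconditional cumulative distribution function (cdf) at a given argument $t$ is uniformly consistent, even locally, and this is so for every $t$. Results of the same type are available for conditional distributions (Leeb and Pötscher (2006b)), for shrinkage and thresholding estimators (Leeb and Pötscher (2006a), Pötscher and Leeb (2009)), and for a model averaging estimator (Pötscher (2006)).

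In this literature the procedure is given in advance, and the proofs use its form. Leeb and Pötscher (2008, Section 1) expect the phenomenon for "most (if not all)" selection procedures. In their Section 5 they also observe that the cdf of a non-regular estimator, viewed as a function, cannot be estimated uniformly consistently. That observation does not say which procedures produce non-regular estimators, nor at which arguments estimation breaks down.

But the procedure is under the statistician's control, and a test or confidence bound involves the cdf at only one or two arguments. We therefore ask: *can the selection procedure be designed so that the values of the cdf one needs become estimable?* To our knowledge this question has not been considered before.

The answer is most easily described for nested models $M_1\subset\dots\subset M_P$, where $M_p$ uses the first $p$ regressors. Let the first coefficient be the parameter of interest, let its least-squares estimators in these models have asymptotic variances $v_1<\dots<v_P$, and let the true parameter lie in $M_1$. Exclude procedures for which the post-model-selection estimator is asymptotically equivalent to the unrestricted estimator. Then the following holds.

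1. No procedure makes the cdf estimable at two arguments.
2. Some procedure makes it estimable at a prescribed argument if and only if $P\ge 3$. Estimation is then possible at rate $n^{-1/2}$, uniformly over the entire parameter space.
3. Suppose a submodel may be selected only if it passes an $F$-test against the overall model. An estimable argument can be achieved for every positive critical value, however small, if and only if
$$v_1+\dots+v_{P-1}\ \ge\ v_P. \tag{1.1}$$

Thus the expectation quoted above is correct with 'all' for pairs of arguments, but not for single arguments. For non-nested families, (1.1) is replaced by a condition on the dimension of a self-similar set.

Two ingredients are borrowed. The step from local variation of the cdf to lower bounds for its estimators is that of Leeb and Pötscher (2006a, 2008). The comparison of two arguments is the Neyman–Pearson argument behind the optimality theory of median-unbiased estimators (Pfanzagl (1970, 1979)); related rigidity results for confidence intervals are in Joshi (1969) and Kabaila, Giri, and Leeb (2010). The main new device identifies the procedures that have an estimable argument with the bounded invariant densities of a Markov chain.

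Section 2 introduces the framework. Section 3 contains the impossibility results, and Section 4 the existence results and the dimension criterion. Remarks follow in Section 5, an informal account of the mechanism in Section 6, and conclusions in Section 7. Proofs are given in the appendices. Throughout, a prime denotes transposition, $\Phi$ is the standard normal cdf, $\phi$ is the standard normal density on the relevant Euclidean space, and $\dim$ is Hausdorff dimension.

## 2 The Framework

Consider the model
$$Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),\quad \sigma>0,$$
where $X$ is a non-stochastic $n\times P$ matrix of rank $P$, $n\ge P+2$, and $Q_n=X'X/n$ converges to a non-singular matrix $Q$. For $r\in\{0,1\}^P$ let $M_r=\{\theta:\theta_i=0\text{ whenever }r_i=0\}$. The candidate models form a set $\mathfrak R\subseteq\{0,1\}^P$ that contains $r_{full}=(1,\dots,1)$.

Let $\tilde\theta(r)$ and $RSS(r)$ be the least-squares estimator and the residual sum of squares in $M_r$. Put $\hat\theta=\tilde\theta(r_{full})$ and $\hat\sigma^2=RSS(r_{full})/(n-P)$. A *procedure* $\hat r$ is any sequence of measurable, possibly randomized, rules with values in $\mathfrak R$. The post-model-selection estimator is $\bar\theta=\tilde\theta(\hat r)$. For a fixed $1\times P$ vector $A\ne0$ we study
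$$G_{n,\theta,\sigma}(t)=P_{n,\theta,\sigma}\big(\sqrt n\,A(\bar\theta-\theta)\le t\big).$$

Let $s^2=AQ^{-1}A'$, let $\Pi_r$ be the orthogonal projection onto $Q^{1/2}M_r$, and set
$$a=Q^{-1/2}A'/s,\qquad d_r=(I_P-\Pi_r)a,\qquad \lambda_r=\|\Pi_ra\|^2 .$$
Then $\|a\|=1$ and $\|d_r\|^2=a'd_r=1-\lambda_r$. An additional subscript $n$ indicates that $Q_n$ replaces $Q$. With $Z=\sqrt n\,Q_n^{1/2}\hat\theta/\sigma$, which is normal with covariance matrix $I_P$, we have
$$\frac{\sqrt n\,A\tilde\theta(r)}{\sigma s_n}=a_n'\Pi_{n,r}Z=a_n'Z-d_{n,r}'Z,\qquad \frac{RSS(r)-RSS(r_{full})}{\sigma^2}=\|(I_P-\Pi_{n,r})Z\|^2. \tag{2.1}$$
Hence $\lambda_r$ is the limiting ratio of the variances of $A\tilde\theta(r)$ and $A\hat\theta$, and $d_r$ describes the difference between the two estimators.

We call a candidate model *proper* if $0<\lambda_r<1$, and two models *equivalent* if their vectors $d_r$ coincide. [If $\lambda_r=0$, then $A\tilde\theta(r)\equiv0$. If $\lambda_r=1$, then $d_r=0$.] The vectors $d_r$ of two inequivalent proper models are linearly independent, because $\|d_r\|^2=a'd_r$. Let $m(\theta)$ be the largest number of pairwise inequivalent proper models that contain $\theta$.

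We consider procedures that asymptotically select correct models at the parameter point in question:
$$P_{n,\theta,\sigma}(\theta\in M_{\hat r})\to1. \tag{2.2}$$
This holds for conservative and for consistent procedures, and it is vacuous at $\theta=0$. A procedure is *effective* at $(\theta,\sigma)$ if
$$\liminf_{n\to\infty}E_{n,\theta,\sigma}\min\{1,\sqrt n\,|A(\bar\theta-\hat\theta)|\}>0 .$$
Write $B_n(\rho)=\{\vartheta:\|\vartheta-\theta\|<\rho/\sqrt n\}$. The argument $t$ is *estimable* at $(\theta,\sigma)$ if there is an estimator $\hat G_n(t)$ such that
$$\sup_{\vartheta\in B_n(\rho)}P_{n,\vartheta,\sigma}\big(|\hat G_n(t)-G_{n,\vartheta,\sigma}(t)|>\delta\big)\to0\qquad\text{for all }\rho,\delta>0 .$$

## 3 Impossibility Results for Arbitrary Procedures

For a finite set $T\subset\mathbf R$ and estimators $\hat G_n(t)$, $t\in T$, put
$$\mathrm{err}_n(\vartheta)=\max_{t\in T}|\hat G_n(t)-G_{n,\vartheta,\sigma}(t)|.$$

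**Theorem 3.1** *Suppose that $\hat r$ satisfies (2.2) and is effective at $(\theta,\sigma)$, and let $T$ consist of two distinct points. Then there are $\delta_0>0$ and $0<\rho_0<\infty$ with the following properties. Every estimator for which $\mathrm{err}_n(\theta)\to0$ in $P_{n,\theta,\sigma}$-probability satisfies*
$$\sup_{\vartheta\in B_n(\rho_0)}P_{n,\vartheta,\sigma}(\mathrm{err}_n(\vartheta)>\delta_0)\to1. \tag{3.1}$$
*With infima over all estimators, randomized ones included,*
$$\liminf_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{\vartheta\in B_n(\rho_0)}P_{n,\vartheta,\sigma}(\mathrm{err}_n(\vartheta)>\delta_0)>0, \tag{3.2}$$
$$\sup_{\delta>0}\ \liminf_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{\vartheta\in B_n(\rho_0)}P_{n,\vartheta,\sigma}(\mathrm{err}_n(\vartheta)>\delta)\ge\tfrac12. \tag{3.3}$$

The procedure need not converge in any sense, and the proof applies equally along subsequences. If, on the other hand, $\sqrt nA(\bar\theta-\hat\theta)\to0$ in probability, then contiguity shows that $\Phi(t/(\hat\sigma s_n))$ is locally uniformly consistent for every $t$. Hence, under (2.2), *the set of estimable arguments is empty, a single point, or the whole real line*. The last case occurs exactly when model selection has no first-order effect.

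Many procedures have no estimable argument at all.

**Theorem 3.2** *Suppose that $\hat r$ satisfies (2.2) and is effective at $(\theta,\sigma)$. Under either of the following conditions, the conclusions of Theorem 3.1 hold for $T=\{t\}$, for every $t\in\mathbf R$.*

*(a) $P_{n,\theta,\sigma}(\hat r\in\mathfrak R_0)\to1$ for a set $\mathfrak R_0$ whose proper models, if any, are all equivalent.*

*(b) $\hat r$ minimizes $n\log RSS(r)+c_{n,r}$ over $\mathfrak R$, where the $c_{n,r}$ are arbitrary non-random real numbers.*

Part (a) covers consistent procedures and every way of choosing between two models. For a real-valued parameter of interest it gives the bounds in Theorem 3.1 of Leeb and Pötscher (2008) without their condition that the procedure behave like a $t$-test. Part (b) covers AIC and its relatives, without requiring that $\theta$ have exactly one zero coordinate.

## 4 Procedures with an Estimable Argument

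### 4.1 Existence

The procedures constructed below select a submodel only if it passes a goodness-of-fit test:
$$RSS(\hat r)-RSS(r_{full})\le c\,\hat\sigma^2. \tag{4.1}$$
For a constant $c<\infty$, this implies (2.2) at every $(\theta,\sigma)$.

**Theorem 4.1** *Let $r_1,\dots,r_m$, $m\ge2$, be pairwise inequivalent proper models, and let $t\in\mathbf R$. There is a non-randomized procedure with values in $\{r_1,\dots,r_m,r_{full}\}$ that has the following properties.*

*(a) It satisfies (4.1) for some $c<\infty$.*

*(b) For all $\theta\in M_{r_1}\cap\dots\cap M_{r_m}$ and $\sigma>0$, it is effective at $(\theta,\sigma)$, and $\liminf_n P_{n,\theta,\sigma}(\hat r=r_j)>0$ for each $j$.*

*(c) For a constant $\kappa_P$ depending only on $P$, and for all $n$, $\theta\in\mathbf R^P$, and $\sigma>0$,*
$$\Big|G_{n,\theta,\sigma}(t)-\Phi\Big(\frac{t}{\sigma s_n}\Big)\Big|\le\frac{\kappa_P}{\sqrt{n-P}},\qquad E_{n,\theta,\sigma}\Big|\Phi\Big(\frac{t}{\hat\sigma s_n}\Big)-G_{n,\theta,\sigma}(t)\Big|\le\frac{\kappa_P}{\sqrt{n-P}} .$$

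*If $\sigma$ is known and is used in the procedure in place of $\hat\sigma$, then $G_{n,\theta,\sigma}(t)=\Phi(t/(\sigma s_n))$ for all $n$ and all $\theta\in\mathbf R^P$.*

For $t=0$ and known variance, $A\bar\theta$ is thus exactly median-unbiased for $A\theta$. This holds also at those $\theta$ for which the submodels are incorrect and are nevertheless selected with non-negligible probability. Theorems 3.2(a) and 4.1 together give the following.

**Corollary 4.2** *Fix $\theta$, $\sigma$, and $t$. A procedure that satisfies (2.2), is effective, and makes $t$ estimable at $(\theta,\sigma)$ exists if and only if $m(\theta)\ge2$.*

The same construction applies to 'naive' inference, which treats the selected model as if it had been given in advance. After the usual procedures, naive intervals can undercover severely (Kabaila and Leeb (2006)). Let $\mathrm{se}(r)=\hat\sigma s_n(\lambda_{n,r}/n)^{1/2}$ be the standard error of $A\tilde\theta(r)$.

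**Proposition 4.3** *Let $r_1,r_2$ be inequivalent proper models, and let $0<\alpha<1$. There is a non-randomized procedure with values in $\{r_1,r_2,r_{full}\}$ that has properties (a) and (b) of Theorem 4.1 and satisfies*
$$\sup_{\theta,\sigma}\Big|P_{n,\theta,\sigma}\big(A\theta\ge A\bar\theta-\Phi^{-1}(1-\alpha)\,\mathrm{se}(\hat r)\big)-(1-\alpha)\Big|\le\frac{\kappa_P}{\sqrt{n-P}} .$$
*If $\sigma$ is known and replaces $\hat\sigma$ throughout, the coverage probability equals $1-\alpha$ for every $\theta$.*

### 4.2 Procedures That Select Only Well-Fitting Models

The constant $c$ in Theorem 4.1 may be large. One might therefore suspect that an estimable argument can be had only by admitting models that fit badly. Whether this is so depends on the design.

Let $m(\theta)\ge2$, and let $r_1,\dots,r_m$, $m=m(\theta)$, be pairwise inequivalent proper models containing $\theta$. Let $F_\theta$ be the unique non-empty compact subset of $\mathbf R^P$ with
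$$F_\theta=\bigcup_{j=1}^m\big(\lambda_{r_j}F_\theta+d_{r_j}\big).$$
This self-similar set does not depend on the choice of the representatives $r_j$.

**Theorem 4.4** *(a) If $\dim F_\theta\ge1$, then, for every $t$, Theorem 4.1 holds for $r_1,\dots,r_m$ with any prescribed $c>0$.*

*(b) Suppose that $\dim F_\theta<1$ and*
$$0<c<2\,(1-\dim F_\theta)\,\log\big(1/\max_j\lambda_{r_j}\big).$$
*Then, for every procedure that satisfies (4.1) and is effective at $(\theta,\sigma)$, and for every $t$, the conclusions of Theorem 3.1 hold for $T=\{t\}$.*

For nested models the criterion is elementary.

**Proposition 4.5** *If $\dim F_\theta\ge1$, then $\sum_j\lambda_{r_j}\ge1$. The converse holds if $d_{r_1},\dots,d_{r_m}$ are linearly independent. This is the case if $m=2$ or if the models are nested.*

**Example.** Let $P=3$ and $A=(1,0,0)$, let the candidates be $M_1\subset M_2\subset M_3$ as in Section 1, and let $\theta\in M_1$. Suppose that $Q$ has unit diagonal, $Q_{2,3}=0$, and $Q_{1,2}=Q_{1,3}=\gamma$ with $0<\gamma^2<1/2$. The two submodels have variance ratios $1-2\gamma^2$ and $(1-2\gamma^2)/(1-\gamma^2)$. For every such $\gamma$, a prescribed argument can be made estimable by an effective procedure. This can be done under arbitrarily strict tests (4.1) if and only if $\gamma^2\le1-1/\sqrt2$, that is, $|\gamma|\le0.541\ldots$. If either submodel is removed from the list of candidates, it cannot be done at all.

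## 5 Remarks and Extensions

**Remark 5.1** An estimable argument has a price. If (2.2) holds and $t$ is estimable at $(\theta,\sigma)$, then, for $t_-<t<t_+$,
$$\liminf_n G_{n,\theta,\sigma}(t_-)\ge\Phi\big(t_-/(\sigma s)\big),\qquad\limsup_n G_{n,\theta,\sigma}(t_+)\le\Phi\big(t_+/(\sigma s)\big).$$
For $t=0$, the estimator $A\bar\theta$ is thus asymptotically no more concentrated around $A\theta$ than $A\hat\theta$ is, in line with Pfanzagl (1970, 1979).

**Remark 5.2** Properties (a) and (c) of Theorem 4.1 are preserved when one of finitely many such procedures is chosen at random. Mixing over all pairs of inequivalent proper models gives a single procedure that satisfies (c) and is effective at every $\theta$ with $m(\theta)\ge2$. By Theorem 3.2(a), it cannot be effective anywhere else.

**Remark 5.3** The procedures in Section 4 depend on $A$ and on $t$ (or $\alpha$). They use the direction of the residual vector as a randomization device. The submodels may be selected with small probability; we have not tried to maximize it.

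**Remark 5.4** Let $A$ be a $k\times P$ matrix of rank $k$. An estimator of the joint cdf that is locally uniformly consistent in the sup-norm yields such estimators of all marginal cdfs. By Theorem 3.1, under (2.2) it can exist only if $\sqrt nA(\bar\theta-\hat\theta)\to0$ in probability. We do not determine which sets of arguments can be made estimable when $k\ge2$.

## 6 On the Mechanism Behind the Results

Conditioning on the statistics for the nuisance parameters reduces the problem to one dimension. The standardized unrestricted estimator is then a unit-variance normal variable $x$. The estimator from a proper model is an affine contraction $\ell_r(x)$ with slope $\lambda_r$.

Selecting $r$ moves the estimate from $x$ to $\ell_r(x)$, which carries probability upward or downward across each level $y$ in between. An argument is estimable only if the two flows cancel at every level. A single contraction crosses a given level in only one direction, so two proper models are needed. Increasing the argument puts more weight on upward moves and less on downward moves, so the flows cannot cancel for two arguments.

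After an exponential tilt, a move from $x$ across $y$ carries the weight $\exp(-(x-y)^2/2)$. This is the probability that a Rayleigh variable exceeds $|x-y|$. Cancellation is therefore the stationarity equation of a Markov chain that moves from $x$ toward $\ell_r(x)$ but is stopped after a Rayleigh-distributed distance. Selection probabilities are bounded, so a *bounded* invariant density is needed.

Under a strict fit requirement all moves are short and are rarely stopped. The chain then concentrates near the attractor of the maps $\ell_r$, which is a linear image of $F_\theta$. A bounded density is possible only if this attractor is large enough. The threshold (1.1) is reminiscent of the one for absolute continuity of Bernoulli convolutions (Solomyak (1995)). Our problem is easier, because the stopping smooths the chain and because we may choose the order in which the maps are applied.

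## 7 Conclusions

The impossibility of estimating the distribution of a post-model-selection estimator cannot be removed by a better selection procedure. It holds already for any two values of the cdf, for every procedure that asymptotically selects correct models and has a first-order effect.

For a single value the impossibility does depend on the procedure. With three suitable candidate models, selection can leave one quantile, or the coverage of one naive confidence bound, undisturbed. In view of Remark 5.1 we do not recommend such procedures for practice. They show that an impossibility theorem for a single argument must restrict either the procedure or the family of models.

## A Auxiliary Lemmas on Limits of Procedures

Fix $(\theta,\sigma)$ and a procedure satisfying (2.2). Put
$$Z_n=\sqrt n\,Q_n^{1/2}(\hat\theta-\theta)/\sigma,\qquad\vartheta_n(\zeta)=\theta+\sigma Q_n^{-1/2}\zeta/\sqrt n .$$
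Under $P_{n,\vartheta_n(\zeta),\sigma}$ we have $Z_n\sim N(\zeta,I_P)$. By sufficiency, the conditional probability $\pi_{n,r}(z)$ of $\{\hat r=r\}$ given $Z_n=z$ does not depend on $\zeta$.

Every subsequence has a further subsequence along which all $\pi_{n,r}$ converge in the weak-star topology of $L^\infty(\mathbf R^P)$. We call the limit $(\pi_r)$ a *limit rule*. Its components are non-negative and sum to one almost everywhere (a.e.). For Borel sets $S$,
$$P_{n,\theta,\sigma}(\hat r=r,\ Z_n\in S)\to0\quad\text{implies}\quad\pi_r=0\ \text{ a.e. on }S. \tag{A.1}$$
In particular, $\pi_r=0$ if $\theta\notin M_r$. Such models are then selected with vanishing probability also under $\vartheta_n(\zeta)$.

If $\theta\in M_r$, then (2.1) gives $\sqrt nA(\tilde\theta(r)-\vartheta_n(\zeta))=\sigma s_n(a_n'\Pi_{n,r}Z_n-a_n'\zeta)$. With $\tau=t/(\sigma s)$ it follows that, along the subsequence,
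$$G_{n,\vartheta_n(\zeta),\sigma}(t)\to H_\tau(\zeta):=\sum_r\int\pi_r(z)\,\mathbf 1(a'\Pi_rz\le a'\zeta+\tau)\,\phi(z-\zeta)\,dz \tag{A.2}$$
whenever $a'\zeta+\tau\neq0$. Indeed, the finite-sample indicators then converge a.e., so their products with $\phi(z-\zeta)$ converge in $L^1$. The restriction on $\zeta$ is needed only for the terms with $\lambda_r=0$.

Write $z=xa+w$ with $w\in a^\perp$. Then $a'\Pi_rz=\ell_{r,w}(x):=\lambda_rx-d_r'w$. With sums over proper models, define the upward and downward flows
$$U_\tau(y,w)=\sum_r\int\pi_r(xa+w)\,\mathbf 1\big(x\le y<\ell_{r,w}(x)\big)\,e^{-\tau(x-y)-(x-y)^2/2}\,dx,$$
$$D_\tau(y,w)=\sum_r\int\pi_r(xa+w)\,\mathbf 1\big(\ell_{r,w}(x)\le y<x\big)\,e^{-\tau(x-y)-(x-y)^2/2}\,dx .$$
Call the rule *balanced at $\tau$* if, for every $y$, we have $U_\tau(y,w)=D_\tau(y,w)$ for a.e. $w$. Call it *null* if $\pi_r=0$ a.e. for all proper $r$. For proper $r$ the map $\ell_{r,w}$ has only one fixed point. Integration over $y$ therefore shows:
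$$\text{if }U_\tau=D_\tau=0\text{ for a.e. }(y,w),\text{ then the rule is null.} \tag{A.3}$$

**Lemma A.1** *If $H_\tau$ is constant on $\{\zeta:a'\zeta+\tau\ne0\}$, then $\pi_r=0$ a.e. whenever $\lambda_r=0$, and the rule is balanced at $\tau$.*

**Proof:** The terms in (A.2) with $\lambda_r>0$ are continuous in $\zeta$. A term with $\lambda_r=0$ equals $\mathbf 1(a'\zeta+\tau\ge0)\int\pi_r(z)\phi(z-\zeta)\,dz$. All such terms jump in the same direction at the hyperplane $a'\zeta+\tau=0$, so the corresponding $\pi_r$ must vanish. Thus $H_\tau$ is constant on $\mathbf R^P$, and
$$H_\tau(\zeta)-\Phi(\tau)=\sum_{r\text{ proper}}\int\pi_r(z)\big[\mathbf 1(a'\Pi_rz\le a'\zeta+\tau)-\mathbf 1(a'z\le a'\zeta+\tau)\big]\phi(z-\zeta)\,dz .$$
For $\zeta=\mu a$, the variable $a'\Pi_rz$ has distribution $N(\lambda_r\mu,\lambda_r)$. The first indicator hence tends in probability to one as $\mu\to\infty$, and to zero as $\mu\to-\infty$. The constant $H_\tau-\Phi(\tau)$ is therefore both non-negative and non-positive.

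For $\zeta=(y-\tau)a+\omega$ with $\omega\in a^\perp$, the preceding display reads
$$H_\tau(\zeta)-\Phi(\tau)=\phi(\tau)\int_{a^\perp}\big(D_\tau(y,w)-U_\tau(y,w)\big)\,\phi(w-\omega)\,dw. \tag{A.4}$$
This vanishes for all $\omega$. Completeness of the normal location family gives balance. $\square$

**Lemma A.2** *Let the procedure be effective at $(\theta,\sigma)$, and let $T$ be finite. Suppose that every limit rule that is balanced at $t/(\sigma s)$ for all $t\in T$ is null. Then the conclusions of Theorem 3.1 hold for $T$.*

**Proof:** Let
$$\Omega_n(\rho)=\sup_{\vartheta\in B_n(\rho)}\max_{t\in T}|G_{n,\vartheta,\sigma}(t)-G_{n,\theta,\sigma}(t)|.$$
Suppose that $\liminf_n\Omega_n(\rho)=0$ for every $\rho$. Choose a subsequence $n_k$ with $\Omega_{n_k}(k)\to0$, and extract a limit rule from it. By (A.2), Lemma A.1 applies for each $t\in T$. The rule is thus null, and $\pi_r=0$ also when $\lambda_r=0$. Along the subsequence, $\hat r$ is therefore a correct model with $d_{\hat r}=0$, with probability tending to one. On this event $\sqrt nA(\bar\theta-\hat\theta)=-\sigma s_nd_{n,\hat r}'Z_n$, which tends to zero in probability. This contradicts effectiveness.

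Hence $3\delta_0:=\liminf_n\Omega_n(\rho_0)>0$ for some $\rho_0$. The rest is the argument of Leeb and Pötscher (2006a, Section 3). For large $n$ choose $\vartheta_n\in B_n(\rho_0)$ at which the estimands differ from those at $\theta$ by more than $2\delta_0$ in the maximum norm. If $\mathrm{err}_n(\theta)\to0$ in probability under $\theta$, then by contiguity it does so under $\vartheta_n$. This gives (3.1).

Next divide the segment from $\theta$ to $\vartheta_n$ into $k$ equal pieces. At the endpoints of one piece the estimands differ by more than $2\delta_0/k$, so the two events $\{\mathrm{err}_n(\cdot)\le\delta_0/k\}$ are disjoint. The two distributions of $Y$ have total variation distance at most $2\Phi(\kappa/k)-1$, where $\kappa$ does not depend on $n$ or $k$. At one of the endpoints the error therefore exceeds $\delta_0/k$ with probability at least $1-\Phi(\kappa/k)$. Taking $k=1$ gives (3.2), and letting $k\to\infty$ gives (3.3). $\square$

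## B Auxiliary Lemmas on a Markov Chain

We use the following published results.

* **(F1)** For finitely many maps $x\mapsto\lambda_jx+b_j$ of a Euclidean space, $0<\lambda_j<1$, there is a unique non-empty compact set that equals the union of its images. It is called the *attractor*. Its dimension is less than one if $\sum_j\lambda_j<1$ (Hutchinson (1981)).
* **(F2)** The Hausdorff and box dimensions of an attractor coincide, with no separation condition (Falconer (1989)). For an attractor $J\subset\mathbf R$, the $\delta$-neighborhood of $J$ thus has Lebesgue measure $\delta^{1-\dim J+o(1)}$ as $\delta\to0$.
* **(F3)** For compact $F\subset\mathbf R^P$ and a.e. $z\in\mathbf R^P$, the set $\{b'z:b\in F\}$ has dimension $\min\{1,\dim F\}$ (Marstrand (1954), Mattila (1975)).
* **(F4)** Let $K$ be a linear operator of norm at most one on a Banach space. If the Cesàro means of $(K^ig)_{i\ge0}$ have a weak cluster point, they converge in norm to a fixed point of $K$ (Krengel (1985, Theorem 2.1.1)).

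For $\lambda\in(0,1)^m$ and $p\in\mathbf R^m$, let $\ell_j(x)=p_j+\lambda_j(x-p_j)$. The attractor $J(\lambda,p)$ of these maps lies in $[\min_jp_j,\max_jp_j]$. Let $R$ be a random variable with $\mathbb P(R>x)=e^{-x^2/2}$ for $x\ge0$.

Consider the Markov step that moves $x$ toward $\ell_j(x)$ by the distance $\min\{R,|\ell_j(x)-x|\}$. It transforms a density $f$ into $K_jf=S_jf+C_jf$, where
$$(S_jf)(\ell_j(x))=\lambda_j^{-1}f(x)\,e^{-(\ell_j(x)-x)^2/2},$$
$$(C_jf)(y)=\int f(x)\,|y-x|\,e^{-(y-x)^2/2}\,\mathbf 1\big(y\text{ lies between }x\text{ and }\ell_j(x)\big)\,dx .$$
Here $S_j$ accounts for completed moves and $C_j$ for stopped moves. Clearly
$$\|S_jf\|_\infty\le\|f\|_\infty/\lambda_j,\qquad\|C_jf\|_\infty\le\|f\|_1. \tag{B.1}$$

**Lemma B.1** *For $f\in L^1(\mathbf R)$ and every $y$,*
$$\int f(x)\big[\mathbf 1(\ell_j(x)\le y)-\mathbf 1(x\le y)\big]e^{-(x-y)^2/2}\,dx=\int_{-\infty}^y(K_jf-f)(x)\,dx .$$

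**Proof:** From $x\le y$, the step ends in $(y,\infty)$ with probability $\mathbf 1(\ell_j(x)>y)e^{-(x-y)^2/2}$. From $x>y$, it ends in $(-\infty,y]$ with probability $\mathbf 1(\ell_j(x)\le y)e^{-(x-y)^2/2}$. Both sides thus equal the net mass entering $(-\infty,y]$. $\square$

**Lemma B.2** *Let $m\ge2$ and $\lambda^*\in(0,1)^m$, and let $p^*\in(-1,1)^m$ have distinct coordinates. Let $L>0$, and suppose that either $L$ is sufficiently large or $\dim J(\lambda^*,p^*)=1$. Put $\mathcal I=[-L,L]$. Then there are a compact neighborhood $\mathcal N$ of $(\lambda^*,Lp^*)$, a constant $B$, and jointly Borel functions $f_j(\lambda,p;x)$ such that, for every $(\lambda,p)\in\mathcal N$,*
$$0\le f_j\le B\,\mathbf 1_{\mathcal I},\qquad\int f_j\,dx\ge1,\qquad\sum_{j=1}^mK_jf_j=\sum_{j=1}^mf_j\quad\text{a.e.}$$

**Proof:** For a word $v=(j_1,\dots,j_N)$ in the letters $1,\dots,m$, put $\ell_v=\ell_{j_N}\circ\dots\circ\ell_{j_1}$. Define $K_v$, $S_v$, and $\lambda_v$ as the analogous products. Let $\nu(v)$ be the number of indices $i$ with $j_i\ne j_{i+1}$. Set $\bar\lambda=\max_j\lambda_j$ and $h=(1-\bar\lambda)\min_{j\ne k}|p_j-p_k|$.

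*Step 1: Words with many changes of letter are rarely completed.* Let $x_i=\ell_{j_i}(x_{i-1})$. Then
$$|x_i-x_{i-1}|\ge(1-\bar\lambda)|x_i-p_{j_i}|,\qquad|x_{i+1}-x_i|\ge(1-\bar\lambda)|x_i-p_{j_{i+1}}| .$$
If $j_i\ne j_{i+1}$, these two distances sum to at least $h$, so their squares sum to at least $h^2/2$. Each step is adjacent to at most two changes of letter. Hence $\sum_i(x_i-x_{i-1})^2\ge\nu(v)h^2/4$. For $f\ge0$ vanishing outside $\mathcal I$ we obtain
$$S_vf\le\lambda_v^{-1}e^{-\nu(v)h^2/8}\,\|f\|_\infty\,\mathbf 1_{\ell_v(\mathcal I)}. \tag{B.2}$$

*Step 2: Choice of words.* At $(\lambda,p)=(\lambda^*,Lp^*)$ we find a finite set $\mathcal V$ of words of a common length, each containing every letter, such that the intervals $\ell_v(\mathcal I)$, $v\in\mathcal V$, are pairwise disjoint and
$$\max_{v\in\mathcal V}e^{-\nu(v)h^2/8}<\Lambda/2,\qquad\text{where }\Lambda=\sum_{v\in\mathcal V}\lambda_v. \tag{B.3}$$
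Since $h$ is proportional to $L$, the single word $(1,\dots,m)$ suffices when $L$ is large.

Now let $L$ be arbitrary and $\dim J(\lambda^*,p^*)=1$. The set $J=J(\lambda^*,Lp^*)$ has dimension one, and $\mathcal I$ contains its $\epsilon$-neighborhood for some $\epsilon>0$. The union of the $\ell_v(\mathcal I)$ over all words of length $N$ therefore contains the $\epsilon(\min_j\lambda_j)^N$-neighborhood of $J$. By (F2), this union has measure at least $e^{-o(N)}$.

Choose $\beta\in(0,1)$ and then $\eta>0$ so small that $\varrho=\bar\lambda(1+m\beta)\beta^{-\eta}<1$. For words of length $N$ we have $\sum_v\beta^{\nu(v)}\le m(1+m\beta)^N$, and hence
$$\sum_{v:\,\nu(v)<\eta N}\lambda_v\le m\varrho^N .$$
The intervals belonging to words with $\nu(v)\ge\eta N$ thus still cover a set of measure at least $e^{-o(N)}$. By the finite Vitali covering lemma, a pairwise disjoint subfamily has at least one third of this measure.

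Append $(1,\dots,m)$ to each word of the subfamily, and call the result $\mathcal V$. Disjointness is preserved, and $\Lambda\ge e^{-o(N)}$. The left-hand side of (B.3) is at most $e^{-\eta Nh^2/8}$, so (B.3) holds for large $N$.

Fix $\mathcal V$, and let $N$ now denote the length of its words. Disjointness of the compact intervals $\ell_v(\mathcal I)$, inequality (B.3), and the inclusions $\lambda\in(0,1)^m$ and $p\in(-L,L)^m$ all persist on a compact neighborhood $\mathcal N$ of $(\lambda^*,Lp^*)$.

*Step 3: A bounded invariant density.* For $(\lambda,p)\in\mathcal N$, each $K_j$ maps the set of probability densities on $\mathcal I$ into itself. So does $K=\sum_{v\in\mathcal V}(\lambda_v/\Lambda)K_v$. Splitting according to the last stopped move gives
$$K_v=S_v+\sum_{i=1}^NS_{j_N}\cdots S_{j_{i+1}}\,C_{j_i}\,K_{j_{i-1}}\cdots K_{j_1}.$$
Applied to a probability density $g$ on $\mathcal I$, each term of the last sum is bounded by $1/\lambda_v$, by (B.1). Disjointness, (B.2), and (B.3) now yield
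$$\|Kg\|_\infty\le\tfrac12\|g\|_\infty+N\,|\mathcal V|/\Lambda .$$
The iterates under $K$ of the uniform density on $\mathcal I$ are therefore bounded, uniformly on $\mathcal N$. Their Cesàro means are thus weakly relatively compact in $L^1(\mathcal I)$. By (F4), they converge in $L^1$ to a probability density $g$ that satisfies $Kg=g$ and obeys the same bound.

The cdf of $g$ is a pointwise limit of jointly Borel functions of $(\lambda,p,x)$. Hence $\limsup_{k\to\infty}k\int_x^{x+1/k}g$ is a jointly Borel version of $g$.

*Step 4.* Put
$$f_j=\sum_{v\in\mathcal V}\frac{\lambda_v}{\Lambda}\sum_{i:\,j_i=j}K_{j_{i-1}}\cdots K_{j_1}g ,$$
where an empty product is the identity. These functions are jointly Borel and vanish outside $\mathcal I$, and by (B.1) they are bounded uniformly on $\mathcal N$. Each word contains the letter $j$, so $\int f_j\ge1$. Finally, $\sum_j(K_jf_j-f_j)$ telescopes to $Kg-g=0$. $\square$

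## C Proofs for Section 3 and Remark 5.1

**Proof of Theorem 3.1:** By Lemma A.2, it suffices to show that a limit rule balanced at $\tau_1<\tau_2$ is null. The flow $U_\tau(y,w)$ is an integral over $x\le y$, so it is either zero for all $\tau$ or strictly increasing in $\tau$. Likewise, $D_\tau(y,w)$ is either zero for all $\tau$ or strictly decreasing. For a.e. $(y,w)$,
$$U_{\tau_1}\le U_{\tau_2}=D_{\tau_2}\le D_{\tau_1}=U_{\tau_1}.$$
Both flows therefore vanish, and (A.3) applies. $\square$

**Proof of Theorem 3.2:** We show that $U_\tau D_\tau=0$ a.e. for every limit rule. A balanced rule is then null by (A.3), and Lemma A.2 applies.

(a) By (A.1), only proper models in $\mathfrak R_0$ contribute to the flows. For given $w$ they share one map $\ell$, with fixed point $p$, say. Now $x\le y<\ell(x)$ implies $y<p$, whereas $\ell(x)\le y<x$ implies $y>p$.

(b) Consider only models containing $\theta$. Subtract from the $c_{n,r}$ their minimum over these models, and pass to a further subsequence along which the differences converge to limits $c_r\in[0,\infty]$. By (2.1),
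$$n\log\big(RSS(r)/RSS(r_{full})\big)=\|(I_P-\Pi_r)Z_n\|^2+o_p(1).$$
By (A.1), outside a null set of $z$ we can thus have $\pi_r(z)>0$ only if $r$ minimizes $\|z-\Pi_rz\|^2+c_r$. If $r_1$ is a minimizer at $z_1$ and $r_2$ is one at $z_2$, then
$$\|z_1-\Pi_{r_1}z_1\|^2+c_{r_1}\le\|z_1-\Pi_{r_2}z_2\|^2+c_{r_2},$$
and the same holds with the indices exchanged. Adding the two inequalities gives $(\Pi_{r_1}z_1-\Pi_{r_2}z_2)'(z_1-z_2)\ge0$. For $z_i=x_ia+w$, this rules out that $x_1\le y<\ell_{r_1,w}(x_1)$ and $\ell_{r_2,w}(x_2)\le y<x_2$ hold together. $\square$

**Proof of Remark 5.1:** Estimability and contiguity give $G_{n,\vartheta_n(\zeta),\sigma}(t)-G_{n,\theta,\sigma}(t)\to0$ for every $\zeta$. Lemma A.1 therefore applies to every limit rule. Since $\pi_r=0$ when $\lambda_r=0$, relations (A.2) and (A.4) hold for all arguments and all $\zeta$. By balance and the monotonicity of the flows, the integrand in (A.4) is a.e. non-positive at $t_+/(\sigma s)$ and a.e. non-negative at $t_-/(\sigma s)$. Now take $\zeta=0$. $\square$

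## D Proofs for Section 4

**Proof of Theorem 4.1 and Theorem 4.4(a):** We write the index $j$ in place of $r_j$.

*Step 1: Choice of a configuration.* Define the linear forms
$$q_j(z)=d_j'z/(1-\lambda_j),\qquad p_j(z)=q_1(z)-q_j(z).$$
Since $q_j(a)=1$, the vector $p(z)$ is constant on lines parallel to $a$. The $d_j$ are pairwise linearly independent, so $p(z)$ has distinct coordinates for a.e. $z$.

The maps $\ell_j$ associated with $(\lambda,p(z))$ satisfy $\ell_j(q_1(z)-b'z)=q_1(z)-(\lambda_jb+d_j)'z$. In the setting of Theorem 4.4(a), it follows from (F1) that
$$J(\lambda,p(z))=\{q_1(z)-b'z:b\in F_\theta\}.$$
By (F3), this set has dimension one for a.e. $z$.

Choose $z^*$ outside the exceptional null sets. After subtracting a multiple of $a$ and rescaling, we may assume that $q_1(z^*)=0$, $\|z^*\|<1$, and $p^*=p(z^*)\in(-1,1)^m$. Apply Lemma B.2 with $\lambda^*=(\lambda_1,\dots,\lambda_m)$. For Theorem 4.1 take $L$ large; for Theorem 4.4(a) take $L=\sqrt c/2$.

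*Step 2: Selection probabilities.* From here on, $a$, $\Pi_j$, $d_j$, $\lambda$, $q_j$, and $p$ denote the quantities computed from $Q_n$. We take $n$ so large that the models are proper and pairwise inequivalent also with respect to $Q_n$. For smaller $n$ we select $r_{full}$.

Let $\Gamma$ be the orthogonal projection onto the orthogonal complement of $\bigcap_jQ_n^{1/2}M_{r_j}$. The set
$$W=\{z:\ (\lambda,p(z))\in\mathcal N,\ \ \|\Gamma(z-q_1(z)a)\|\le L\}$$
is a union of lines parallel to $a$. Define
$$\psi_j(z;\tau)=\frac{\mathbf 1_W(z)}{mB}\,f_j\big(\lambda,p(z);q_1(z)\big)\,e^{\tau q_1(z)-|\tau|L}.$$
Then $0\le\psi_j\le1/m$. We claim that, for all $\zeta$ and $\tau$,
$$\sum_j\int\psi_j(z;\tau)\big[\mathbf 1(a'z-d_j'z\le a'\zeta+\tau)-\mathbf 1(a'z\le a'\zeta+\tau)\big]\phi(z-\zeta)\,dz=0. \tag{D.1}$$

Consider a line $z=xa+w$, $w\in a^\perp$, contained in $W$. Put $\xi=q_1(z)=x+q_1(w)$ and $y=a'\zeta+\tau+q_1(w)$. With the maps $\ell_j$ associated with $(\lambda,p(w))$, the bracket in (D.1) equals $\mathbf 1(\ell_j(\xi)\le y)-\mathbf 1(\xi\le y)$. Up to a factor independent of $\xi$ and $j$, the product $\psi_j(z;\tau)\phi(z-\zeta)$ equals $f_j(\xi)e^{-(\xi-y)^2/2}$. By Lemmas B.1 and B.2, the integrals over the line sum to zero. This proves (D.1).

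Next, there is a fixed ball around $Lz^*$ on which, for all large $n$, we have $(\lambda,p(z))\in\mathcal N$ and $\|z-q_1(z)a\|\le L$. Every line parallel to $a$ that meets this ball lies in $W$. On such a line, the points with $|q_1(z)|\le L$ have norm at most $2L$, and $f_j$ has integral at least one. Hence, for all large $n$ and some $\kappa>0$ independent of $n$ and $\tau$,
$$\int_{\|z\|\le2L}\psi_j(z;\tau)\,\phi(z)\,dz\ge\kappa\,e^{-2|\tau|L}. \tag{D.2}$$

*Step 3: Known variance.* Let $Z$ be as in (2.1), and put $\tau=t/(\sigma s_n)$. Select $r_j$ with probability $\psi_j(Z;\tau)$, and select $r_{full}$ with the remaining probability.

The direction of the residual vector is uniformly distributed on a sphere of dimension $n-P-1\ge1$ and is independent of $(\hat\theta,\hat\sigma)$. A uniform random number can be computed from it, which makes the procedure non-randomized.

By (2.1) and (D.1), with $\zeta$ the mean of $Z$, we have $G_{n,\theta,\sigma}(t)=\Phi(\tau)$ for all $\theta$. Moreover, $\psi_j$ depends on $z$ only through $\Gamma z$, because every $d_j$ lies in the range of $\Gamma$. For $\theta\in\bigcap_jM_{r_j}$ the vector $\Gamma Z$ has mean zero, so (D.2) is a lower bound for the probability of selecting $r_j$.

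*Step 4: Unknown variance.* Use the same rule with $\hat\sigma$ replacing $\sigma$ in $Z$ and in $\tau$. If $\psi_j(z;\tau)>0$, then $|q_1(z)|\le L$, and so $\|(I_P-\Pi_j)z\|\le\|\Gamma z\|\le2L$. This proves (a) with $c=4L^2$.

Let $\Delta(x)$ be the total variation distance between $N(0,x^2I_P)$ and $N(0,I_P)$. Then $\Delta(x)\le C|x-1|$ for a constant $C$ depending only on $P$. [Use Pinsker's inequality near $x=1$, and $\Delta\le1$ elsewhere.] Consequently,
$$E\,\Delta(\hat\sigma/\sigma)\le C\,E|\hat\sigma^2/\sigma^2-1|\le C\sqrt{2/(n-P)} . \tag{D.3}$$
Given $\hat\sigma=\varsigma$, the procedure is that of Step 3 for the standard deviation $\varsigma$, while $\hat\theta$ still has distribution $N(\theta,\sigma^2(X'X)^{-1})$. Conditional probabilities of events determined by $\hat\theta$ and $\hat r$ therefore differ by at most $\Delta(\varsigma/\sigma)$ from those computed in Step 3 with $\varsigma$ in place of $\sigma$.

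In particular, the conditional probability of $\{\sqrt nA(\bar\theta-\theta)\le t\}$ is within $\Delta(\varsigma/\sigma)$ of $\Phi(t/(\varsigma s_n))$. The latter is within $\Delta(\varsigma/\sigma)$ of $\Phi(t/(\sigma s_n))$. Together with (D.3), this proves (c).

The same comparison, (D.2), and the consistency of $\hat\sigma$ give $\liminf_nP_{n,\theta,\sigma}(\hat r=r_j)>0$ for $\theta\in\bigcap_jM_{r_j}$. On $\{\hat r=r_1\}$, the difference $\sqrt nA(\bar\theta-\hat\theta)$ coincides with $\sqrt nA(\tilde\theta(r_1)-\hat\theta)$. This is a normal variable with variance bounded away from zero, so it lies in $[-\epsilon,\epsilon]$ with probability $O(\epsilon)$. Effectiveness follows, which completes the proof of (b). $\square$

**Proof of Proposition 4.3:** Use the preceding construction with $m=2$ and $\tau=\Phi^{-1}(1-\alpha)$. Let $z^\circ$ be the vector in the span of $d_1,d_2$ that satisfies $d_j'z^\circ=\tau(1-\lambda_j^{1/2})$ for $j=1,2$. It stays bounded as $n\to\infty$, because the limits of $d_1$ and $d_2$ are linearly independent. Select $r_j$ with probability $\psi_j(Z-z^\circ;\tau)$.

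Replace $z$ by $z-z^\circ$ and $\zeta$ by $\zeta-z^\circ$ in (D.1). The second indicator is unchanged, and the first becomes $\mathbf 1(a'\Pi_jz-a'\zeta\le\tau\lambda_j^{1/2})$. For known $\sigma$, these indicate coverage by the bounds computed from $r_{full}$ and from $r_j$, respectively. The coverage probability is thus $\Phi(\tau)=1-\alpha$.

The bounded shift changes only the constants $c$ and $\kappa$. Step 4 above handles unknown $\sigma$. $\square$

**Proof of Theorem 4.4(b):** By Lemma A.2, it suffices to show that a limit rule balanced at $\tau$ is null. By (4.1), (2.1), and (A.1), we have $\pi_r(z)=0$ for a.e. $z$ with $\|(I_P-\Pi_r)z\|^2>c$. Note also that $|\ell_{r,w}(x)-x|=|d_r'z|\le\|(I_P-\Pi_r)z\|$ for $z=xa+w$.

Fix $w$ outside a suitable null set, and let $r$ range over the proper models containing $\theta$. The functions $f_r(x)=\pi_r(xa+w)e^{-\tau x}$ vanish a.e. where $|\ell_{r,w}(x)-x|>\sqrt c$. They are therefore bounded and compactly supported. Let $K_r$ and $S_r$ be the operators associated with $\ell_{r,w}$. Balance holds for a.e. $y$, so Lemma B.1 gives
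$$f:=\sum_rf_r=\sum_rK_rf_r\ge\sum_rS_rf_r\quad\text{a.e.}$$
The attractor of the maps $\ell_{r,w}$ is $J=\{-b'w:b\in F_\theta\}$, and $\dim J\le\dim F_\theta$. Let $\mathcal I_0$ be a compact interval containing $J$ and the support of $f$, and put $\mathcal I_{N+1}=\bigcup_r\ell_{r,w}(\mathcal I_N)$. Then
$$\int_{\mathcal I_{N+1}}f\ \ge\ \sum_r\int_{\ell_{r,w}(\mathcal I_N)}S_rf_r\ \ge\ e^{-c/2}\int_{\mathcal I_N}f .$$
With $\bar\lambda=\max_r\lambda_r$, every point of $\mathcal I_N$ is within $O(\bar\lambda^N)$ of $J$. Hence (F2) yields
$$e^{-Nc/2}\,\|f\|_1\ \le\ \int_{\mathcal I_N}f\ \le\ \|f\|_\infty\,\bar\lambda^{\,N(1-\dim F_\theta+o(1))}.$$
By the assumption on $c$, letting $N\to\infty$ forces $f=0$. The rule is therefore null. $\square$

**Proof of Proposition 4.5:** The first claim is contained in (F1). If $\sum_j\lambda_{r_j}\ge1$, choose numbers $b_j$ such that the intervals $[b_j,b_j+\lambda_{r_j}]$ have union $[0,1]$. By linear independence there is a $z$ with $d_{r_j}'z=b_j$ for all $j$. The linear image $\{b'z:b\in F_\theta\}$ is the attractor of the maps $x\mapsto\lambda_{r_j}x+b_j$, which is $[0,1]$. Hence $\dim F_\theta\ge1$.

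Linear independence for $m=2$ was noted in Section 2. If $M_{r_1}\supset\dots\supset M_{r_m}$, the vectors $d_{r_1}$ and $d_{r_{j+1}}-d_{r_j}=(\Pi_{r_j}-\Pi_{r_{j+1}})a$, $1\le j<m$, are non-zero and mutually orthogonal. $\square$
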